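# Fingerprinting Without Enumeration: How Fast Selection Pressure Discovers a Hidden Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A program that branches on the identity of its input can inflate its benchmark score only on the inputs it names. This suggests drawing the evaluation pool from a space too large to enumerate. But a search loop can learn the names from its own promotion decisions. We determine, up to absolute constants, the inflation that $T$ rounds of $(1{+}1)$ selection can produce with programs that name at most $L$ inputs. The formula holds for all $T$ and $L$, every pool size $N$, and every discrete instance law with no atom heavier than $1/2$. Its three terms correspond to three attacks: ranking, grouping and discovery. Discovery refutes, in its stated generality, the starvation bound of Gallego (2026) for diffuse laws. The matching upper bound rests on a second result: adaptive linear comparisons are essentially no better at finding over-represented inputs than inspecting inputs one at a time. In particular, with $m$ balls in $m$ bins, finding a bin of load at least $j$ requires $(j!)^{1-o(1)}$ comparisons, whatever weights they use.

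## 1 Introduction

Gallego (2026) observes that LLM-written kernels, promoted by their benchmark score, acquire branches such as `if (q == 3329)`. He models them as *identity predicates*: programs that name at most $L$ configurations and treat all others alike. On a small flat axis, $T$ comparison bits inflate such a program's score by order $\sigma\sqrt{T/N}$, where $\sigma$ is the payoff shift a branch can cause. If no configuration has probability above $\mu$, his starvation theorem bounds the inflation by
$$2\sigma L\sqrt{\mu/N},\tag{1}$$
however long the search runs. He concludes that enumerability is necessary and sufficient for these attacks.

We ask what happens when **the names are themselves learned from the feedback**. A budget of $L$ names constrains each program separately. A rejected program returns its names to the budget, and the rejection reveals something about whether they occur in the pool. How much inflation can this produce, and which features of the instance law control it?

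The paper has three contributions. **(i) A characterization** of the optimal inflation, law by law, up to absolute constants (Section 3.1). **(ii) A corrected starvation theorem** (Section 3.2). The bound (1) fails for learned names, and what diffuseness provides is a bound of order $\sigma TL\mu$. **(iii) A limit on search by comparisons** (Section 3.3), which handles the long runs for which counting leaked bits gives the wrong answer.

## 2 Setting: one pool, one bit, $L$ names

**Pool.** The axis consists of *atoms* $1,2,\dots$ with probabilities $\frac12\ge p_1\ge p_2\ge\cdots$. A finite axis is padded with zeros. The law is *$\mu$-diffuse* if $p_1\le\mu$. The pool $\xi_1,\dots,\xi_N$ is i.i.d. Atom $b$ has count $n_b$, *weight* $\lambda_b=Np_b$, and surplus $Z_b=n_b-\lambda_b$.

**Candidates.** A candidate consists of a set $S$ of at most $L$ *names*, a default $d\in[-1,1]$, and a $[-1,1]$-valued function $v$ equal to $d$ outside $S$. Its payoff on $\xi$ is $\mu_0+\sigma v(\xi)$, for a fixed base score $\mu_0$. Its pool average $\widehat J$ and population average $J$ satisfy
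$$\widehat J-J=\frac{\sigma}{N}\sum_{b\in S}\bigl(v(b)-d\bigr)Z_b.\tag{2}$$
Gallego's definition takes $d=0$, while his proof allows any $d$. Our upper bounds cover both conventions, and our counterexample uses $d=0$.

**Search loop.** The first incumbent is $v\equiv0$. In each of $T$ rounds the proposer submits a candidate, which is promoted if its $\widehat J$ is at least the incumbent's. The proposer knows the law and $N$, may randomize, and sees only the promotion bits. It then outputs a candidate $\widehat c$. For positive integers $T,L,N$, define
$$\mathrm{Infl}=\sup_{\text{proposers}}\mathbb E\bigl[\widehat J(\widehat c)-J(\widehat c)\bigr].$$
Requiring the output to be the final incumbent costs one round and a factor of $4$: divide every earlier $v$ by $4$, then submit $\frac12+\frac14\widehat v$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $K=\min\{T,L\}$ and $\psi(x)=\min\{x,\sqrt x\}$.

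## 3 Results

### 3.1 Three ways to spend a name

Call atoms $1,\dots,T$ the *head* and the others the *tail*. Let $W(n)=\lambda_{T+1}+\dots+\lambda_{T+n}$, and set
$$
\begin{aligned}
R&=\min_{u\ge0}\Bigl\{Lu+\sum_{b\le T}\mathbb E\bigl(|Z_b|-u\bigr)_+\Bigr\},\\
G&=\min\Bigl\{W(L),\ \sqrt{K\,W(L)}\Bigr\},\\
D&=\max_{L\le n\le TL}\ \min\Bigl\{L,\ W(n),\ \frac{T}{\log_2(2n/L)}\Bigr\}.
\end{aligned}
$$
These depend only on $T$, $L$, $N$ and the $T+TL$ largest probabilities.

**Theorem 3.1 (Inflation on every axis).**
$$\mathrm{Infl}\ \asymp\ \frac{\sigma}{N}\,(R+G+D).$$

**Ranking ($R$).** The proposer spends one round on each head atom and keeps up to $L$ atoms with unusually large deviations.

**Grouping ($G$).** It forms $K$ groups from the next $L$ atoms and learns the sign of each group's surplus.

**Discovery ($D$).** It screens up to $n$ tail atoms in blocks, then bisects occupied blocks until the surviving pieces fit in one program. The three entries in $D$ are the names it can keep, the instances available to find, and the bisection searches it can afford.

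The theorem says that the best of these three attacks is always within a constant factor of optimal.

> **Worked example (a Zipf axis).** The law $p_b\propto b^{-3/2}$ is far from flat and has $p_1\approx0.38$. For $K\le N^{2/3}$, Theorem 3.1 gives $\mathrm{Infl}\asymp\sigma K^{1/4}/\sqrt N$ (Appendix B.6). With unlimited names, inflation therefore grows as $T^{1/4}$ in this range, against $T^{1/2}$ on a large flat axis.

### 3.2 What diffuseness buys

The proof of (1) bounds $\mathbb E|Z_b|$ one named atom at a time. This is valid when the named set is fixed before the pool is drawn. The statement (Gallego, 2026, Theorem B.10) covers pool-adaptive selection among candidates that each name at most $L$ instances. When their names may differ, it is false.

> **Worked example (recovering a pool from a 32-bit axis).** Take the uniform law on $2^{32}$ atoms, with $N=1800$, $T=2^{16}$, and Gallego's budget $L=2T$.
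>
> The candidate $v=-\mathbf 1_A$ is promoted exactly when $A$ misses the pool. The incumbent's measured score remains $\mu_0$, so such tests can be repeated.
>
> Cut the axis into $2^{15}$ blocks of size $L$. Test a block. If it is occupied, isolate a pool atom with $17$ bisections, delete that atom from the block, and test again. The whole pool is known after at most $2^{15}+18N<T$ rounds.
>
> The indicator of the pool is then promoted. Its inflation exceeds $0.999\,\sigma$ on every pool, whereas (1) is less than $0.095\,\sigma$.

The correct guarantee depends on the total mass that can be named during the run.

**Proposition 3.2 (Starvation for learned names).** Let the feedback be any function of the submitted candidates' payoffs on the pool, including their per-instance payoffs. On a $\mu$-diffuse law,
$$\mathbb E\bigl|\widehat J(\widehat c)-J(\widehat c)\bigr|\le2\sigma(T+2)L\mu.$$

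One bit per round can already attain this order.

**Corollary 3.3 (The flat axis).** Let $T\le L\le1/(2\mu)$. For the uniform law on $1/\mu$ atoms,
$$
\frac{\mathrm{Infl}}{\sigma}\ \asymp\
\begin{cases}
\sqrt{TL\mu/N}, & NL\mu\ge T,\\[4pt]
\min\Bigl\{1,\ TL\mu,\ \dfrac{T}{N\log_2\bigl(2T/(NL\mu)\bigr)}\Bigr\}, & NL\mu<T.
\end{cases}
$$
The upper bound holds for every $\mu$-diffuse law.

At $L=2T$, the first line agrees with (1). In the second line, discovery takes over. In particular, there is a range of pool sizes over which inflation stays of order $\sigma TL\mu$, so that enlarging the pool does not help.

### 3.3 Comparisons cannot search

When $T\gg L$, the proposer has many bits per name and would like to spend them locating the most over-represented atoms. Arbitrary yes/no questions would allow binary search. We show that promotion decisions do not.

A *linear comparison* is a bit $\mathbf 1\{\sum_ba_bn_b\ge0\}$ with arbitrary real coefficients. Promotion decisions have this form. So do tests against nonzero thresholds, because $\sum_bn_b=N$. Let
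$$\kappa(\lambda,z)=(\lambda+z)\ln(1+z/\lambda)-z$$
be the Chernoff exponent for a surplus of $z$.

**Theorem 3.4 (No search by comparisons).** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose a procedure makes $T$ adaptive linear comparisons and outputs a set $S$ of at most $L$ atoms. Then there are numbers $\omega_b\ge0$ with $\sum_b\omega_b\le C_\varepsilon(T+L)$ such that
$$\mathbb P\bigl(b\in S,\ Z_b\ge z\bigr)\le\omega_b\,e^{-(1-\varepsilon)\kappa(\lambda_b,z)}$$
whenever $\lambda_b>0$ and $z\ge C_\varepsilon(1+\sqrt{\lambda_b})$.

Apart from $\varepsilon$, this is the union bound for $O(T+L)$ atoms chosen in advance. It holds even though each comparison may involve the entire axis.

> **Worked example (finding a heavy bin).** Throw $m$ balls into $m$ bins. Since $\kappa(1,j-1)=(1-o(1))\ln j!$, finding a bin of load at least $j$ with probability $1/2$ requires $(j!)^{1-o(1)}$ comparisons as $j\to\infty$, uniformly in $m$.
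>
> This exponent is sharp. If $m\ge8j!$, each bin has load $j$ with probability at least $1/(8j!)$. By negative association, inspecting $8j!$ bins succeeds with probability at least $1-1/e$. Arbitrary yes/no questions could search those same bins with only $O(j\log j)$ bits.

## 4 Related work

*Benchmark fingerprinting.* Gallego (2026) introduced the name budget and is the closest earlier work. Gniewkowski et al. (2026) measure overfitting from promotion bits experimentally.

*Adaptive data analysis* bounds inflation by leaked information (Dwork et al., 2015; Russo and Zou, 2016). Lemma B.4 is this standard argument, and grouping is a version of the boosting attack of Blum and Hardt (2015). For exact accuracy queries with $q$ classes, Feldman et al. (2019) and Acharya and Suresh (2019) obtain the rate $\max\{\sqrt{T/(qN)},T/N\}$ up to logarithms, with a similar transition from averaging to reconstruction. Their models have no name budget. Theorem 3.1 treats that budget, applies to each law separately, and loses no logarithms.

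*Group testing* supplies the discovery procedure: binary splitting (Hwang, 1972), bounded test sizes (Gebhard et al., 2020), and recovery of only some defectives (Bshouty and Haddad-Zaknoon, 2023). Our ranking analysis uses the threshold argument from *prophet inequalities* (Samuel-Cahn, 1984).

*Information complexity* supplies the cut-and-paste property (Bar-Yossef et al., 2004) and its use in sparse estimation (Braverman et al., 2016). The latter work detects planted signals under a bounded likelihood ratio. We need rare fluctuations of an unplanted sample, and obtain them by splitting the pool in a way that the proposer cannot observe. Lemma B.5 extends the folklore quantile protocol for comparing two independent numbers.

## 5 Conclusion and design guidance

A pool can be too diffuse to guess and still be easy to discover. Three rules follow for pools reused against identity predicates.

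**1. Budget names over the whole run.** If $TL\mu\le\varepsilon/6$, expected inflation is at most $\varepsilon\sigma$ for every pool size, even with per-instance feedback.

**2. Beyond that budget, grow the pool with the search.** In Corollary 3.3, let $\varepsilon$ be small and let $TL\mu$ exceed a sufficiently large constant times $\varepsilon$. Keeping inflation below $\varepsilon\sigma$ then requires $N\gtrsim T/(\varepsilon\log 2T)$.

**3. Cap the number of branches.** For $T\ge L$, inflation is $O(\sigma(R+L)/N)$. Further rounds are worth little more than inspecting further configurations individually.

## References

- J. Acharya and A. T. Suresh. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. arXiv:1908.03156, 2019.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
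- A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford, 1992.
- A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- N. H. Bshouty and C. A. Haddad-Zaknoon. On detecting some defective items in group testing. arXiv:2307.04822, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- V. Feldman, R. Frostig and M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.
- V. Gallego. Gaming without an attacker: benchmark fingerprinting in LLM-driven search under selection pressure. arXiv:2608.08722, 2026.
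- O. Gebhard et al. Near optimal sparsity-constrained group testing: improved bounds and algorithms. arXiv:2004.11860, 2020.
- M. Gniewkowski, T. Walkowiak, P. Walkowiak and M. Klonowski. Illusion of progress: how a single bit of feedback can overfit a fixed benchmark. arXiv:2612.18423, 2026.
- F. K. Hwang. A method for detecting all defective members in a population by group testing. *JASA*, 1972.
- K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 1983.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.

## A Limitations and further work

The results concern optimal proposers on a reused pool. They do not show that LLMs find these attacks, and they do not affect a held-out gate that is evaluated only once. The constants are not optimized. For richer feedback we prove only the upper bound of Proposition 3.2.

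Ranking and grouping use finely graded payoffs to make the incumbent negligible (Lemma B.2). This rescaling is unnecessary under Gallego's fixed-reference oracle. Discovery needs only the values $-1,0,1$.

## B Inflation under a name budget: proofs

### B.1 Notation and basic tools

The *gain* of a candidate is $(N/\sigma)(\widehat J-J)$. The count $n_A$ and weight $\lambda_A$ of a set are the sums over its atoms. Write
$$F(u)=\sum_{b\le T}\mathbb E(|Z_b|-u)_+,\qquad g(n)=\frac{T}{\log_2(2n/L)}.$$
Because the weights are sorted, $W(n)/n$ is nonincreasing and at least $\lambda_{T+n}$. In all upper bounds we condition on the proposer's randomness and treat it as deterministic. Entropy is measured in nats.

We use three standard facts.

- **Negative association** (Joag-Dev and Proschan, 1983). Functions of disjoint sets of multinomial counts have nonpositive covariance if both are nondecreasing or both are nonincreasing. For several nonnegative such functions, the mean of the product is at most the product of the means.
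- **Poisson masses.** We have $\max_j\mathbb P(\mathrm{Poi}(\lambda)=j)\le(2e\lambda)^{-1/2}$ (Barbour et al., 1992). Stirling's bound gives $\mathbb P(\mathrm{Poi}(M)=M)\ge1/(e\sqrt M)$ for integers $M\ge1$.
- **Chernoff's bound.** A binomial variable with mean $\lambda$ is at least $\lambda+z$ with probability at most $e^{-\kappa(\lambda,z)}$. The function $\kappa$ is homogeneous of degree one, and $\kappa(\lambda,z)/z^2$ is nonincreasing in $z$.

**Lemma B.1 (Mean deviation).** If $X\sim\mathrm{Bin}(N,p)$ and $p\le\frac12$, then $\mathbb E|X-Np|\ge\psi(Np)/4$. Consequently,
$$R\ge K\psi(\lambda_K)/4.\tag{3}$$

*Proof.* The variance is $s^2\ge Np/2$, and the fourth central moment is at most $s^2+3s^4$. Hölder's inequality gives
$$\mathbb E|X-Np|\ge\frac{s^3}{\sqrt{s^2+3s^4}}\ge\frac{\psi(s^2)}2\ge\frac{\psi(Np)}4.$$
For (3), observe that $Lu+F(u)\ge\sum_{b\le K}\mathbb E|Z_b|$ for every $u\ge0$. ∎

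**Lemma B.2 (Threshold tests).** The loop can answer any $T$ adaptive questions of the form "$n_A\ge j$?" with $|A|\le L$.

*Proof.* We may assume that $j$ is an integer in $[1,N]$. In round $t$, submit
$$v=(4N)^{t-T}\Bigl(\mathbf 1_A-\frac{j-1/2}{N}\Bigr).$$
Its pool average has the sign of $n_A-j+\frac12$ and magnitude at least $2(4N)^{t-1-T}$. Every earlier $v$ has magnitude at most $(4N)^{t-1-T}$. The promotion bit therefore answers the question. ∎

### B.2 Lower bound: the three attacks

We show that the optimal expected gain is at least a constant times each of $R$, $G$ and $D$. All outputs have default $0$.

**Ranking.** By continuity, choose $u\ge0$ with $Lu=F(u)$, so that $R\le2Lu$. Choose a sign $s$ with
$$\sum_{b\le T}\mathbb E(sZ_b-u)_+\ge Lu/2.$$
Use one round per head atom to flag those with $sZ_b>u$. Let $Y$ count the flags, and let $Y_{-b}$ count those other than $b$. Put $v=s$ on $\min\{Y,L\}$ flagged atoms. The gain is at least
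$$Lu\,\mathbf 1\{Y\ge L\}+\sum_{b\le T}(sZ_b-u)_+\mathbf 1\{Y_{-b}<L\}.$$
In each summand, the two factors depend on disjoint counts and are monotone in opposite directions. Their covariance is therefore nonnegative. The expected gain is at least
$$Lu\,\mathbb P(Y\ge L)+\tfrac12Lu\,\mathbb P(Y<L)\ge R/4.$$

**Grouping.** Put $w=W(L)/(4K)$, so that $K\psi(w)\ge G/4$. If $\lambda_K\ge w$, then (3) gives $R\ge G/16$, and ranking suffices.

Otherwise every tail atom has weight below $w$. From the first $L$ tail atoms, greedily form $K$ disjoint groups with weights in $[w,2w]$. This uses at most half the available weight, and each group has probability at most $1/2$. Learn the sign of each group's surplus and assign that sign to its atoms. By Lemma B.1, the expected gain is at least $K\psi(w)/4\ge G/16$.

**Discovery.** Let $n$ attain the maximum in $D$, and note that $D\le K$. Two cases reduce to the previous attacks:

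- If $T<16$, then $D\le\min\{K,TW(L)\}\le16G$.
- If $\lambda_T>1/4$, then (3) gives $D\le16R$.

Assume that neither holds. Cut the first $n$ tail atoms into consecutive blocks, closing a block once it has $L$ atoms or weight at least $1/4$. Every block has weight at most $1/2$. Retain the first $\lfloor T/2\rfloor$ blocks, or all of them if there are fewer.

The retained weight is at least $D/24$. If nothing is dropped, it equals $W(n)\ge D$. Otherwise at least $T/3$ closed blocks are retained. Either at least $T/6$ of them have weight at least $1/4$, giving total weight at least $T/24$, or at least $T/6$ have $L$ atoms. In the latter case the retained prefix has at least $n/6$ atoms, and so has weight at least $W(n)/6$.

Set
$$r=\lceil\log_2(2n/L)\rceil,\qquad h=\min\{L,\lfloor T/(2r)\rfloor\}.$$
Since $r\le\log_2T+2\le T/2$, we have $h\ge1$ and $h\ge D/8$.

Test each retained block for occupancy, and let $Y$ be the number occupied. In $\min\{Y,h\}$ occupied blocks, bisect $r$ times, always keeping an occupied half and stopping early at a singleton. This takes at most $T$ rounds in total.

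A block $B$ leaves a piece of size at most $\lceil|B|/2^r\rceil$. The pieces that are not singletons thus have total size at most $2n/2^r\le L$. There are also at most $L$ singletons. Put $v=1$ on whichever of these two families has more pieces. Each piece has count at least $1$ and weight at most $1/2$, so the gain is at least $\min\{Y,h\}/4$.

A block is occupied with probability at least $1-e^{-\lambda_B}\ge\frac34\lambda_B$. Hence $\mathbb EY\ge D/32$. Negative association and $1-e^{-1/h}\ge1/(2h)$ give $\mathbb Ee^{-Y/h}\le e^{-\mathbb EY/(2h)}$. Therefore
$$\mathbb E\min\{Y,h\}\ge h\bigl(1-\mathbb Ee^{-Y/h}\bigr)\ge\min\{h/2,\ \mathbb EY/4\}\ge D/128.$$
This proves the lower bound in Theorem 3.1. ∎

### B.3 Upper bounds from names and from bits

**Lemma B.3 (Exposure).** Allow the feedback of Proposition 3.2, and fix a set $B$ of atoms. Count the pool instances in $B$ that are named by some candidate, including the output. The expectation of this count is at most the weight of the $(T+1)L$ heaviest atoms of $B$.

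*Proof.* Fix $i$. Consider an auxiliary run in which each candidate receives its default payoff on instance $i$. The set $A_i$ of atoms named in this run has size at most $(T+1)L$ and is independent of $\xi_i$.

If $\xi_i\notin A_i$, induction on the rounds shows that the real and auxiliary runs coincide. So instance $i$ is counted only if $\xi_i\in A_i\cap B$. The probability of this is at most the mass of the $(T+1)L$ heaviest atoms of $B$. Sum over $i$. ∎

*Proof of Proposition 3.2.* By (2), $|\widehat J-J|\le(2\sigma/N)\sum_{b\in S}(n_b+\lambda_b)$. By Lemma B.3, this sum has mean at most $(T+1)LN\mu+LN\mu$. ∎

Return to promotion bits. For the output candidate, put $w_b=(v(b)-d)/2\in[-1,1]$.

**Lemma B.4 (Counting bits).** Suppose every subset of $B$ with at most $L$ atoms has weight at most $\Lambda$. For every $\theta>0$,
$$\mathbb E\sum_{b\in B}w_bZ_b\le\frac{T\ln2+\Lambda(e^\theta-1-\theta)}{\theta}.$$

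*Proof.* For a fixed output $w$, independence of the instances and $1+x\le e^x$ give
$$\ln\mathbb E\exp\Bigl(\theta\sum_{b\in B}w_bZ_b\Bigr)\le\sum_{b\in B}\lambda_b\bigl(e^{\theta w_b}-1-\theta w_b\bigr)\le\Lambda(e^\theta-1-\theta).$$
There are at most $2^T$ possible outputs. Bound the exponential of the maximum by the sum of the exponentials, and apply Jensen's inequality. ∎

### B.4 Upper bounds from splitting the pool

A large surplus usually appears in every part of a split pool. Finding one therefore means finding a coincidence among independent parts, which takes much more communication than finding an outlier in a single part.

Fix $2\le k\le N$. Split the pool by position into $k$ parts whose sizes $\alpha_lN$ differ by at most one. Then $1/(2k)\le\alpha_l\le2/k$. Let $X_{l,b}$ be the count of atom $b$ in part $l$. Throughout this subsection, $S$ is a set of at most $L$ atoms determined by $T$ adaptive linear comparisons.

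The set $S$ depends only on the total counts. Given all those counts, exchangeability makes $X_{l,b}$ hypergeometric, with
$$\text{mean }\alpha_ln_b\quad\text{and variance at most }\alpha_l(1-\alpha_l)n_b.\tag{4}$$

**Lemma B.5 (Simulation).** There is a discrete random variable $\Pi$ that determines $S$, has entropy $H(\Pi)\le2kT\ln(2k)$, and conditional on which the parts are independent.

*Proof.* Give player $l$ part $l$ and an independent uniform variable $V_l\in[0,1]$. We construct a public conversation in which the inputs consistent with the messages always form a product set. The inputs then remain conditionally independent.

A comparison asks whether $s_1+\dots+s_k\ge0$, where player $l$ knows $s_l$. In one *stage*, each player orders its remaining possible inputs lexicographically by $(s_l,V_l)$. It cuts them into $2k$ consecutive pieces of equal conditional probability and announces its piece. Such cuts exist because $(s_l,V_l)$ has no atoms.

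The announcements select one of $(2k)^k$ equally likely boxes. If a box contains a point with nonnegative sum, then every later box on the same diagonal, in direction $(1,\dots,1)$, has nonnegative sum throughout. Each diagonal thus contains at most one box on which the answer is undecided. There are at most $k(2k)^{k-1}$ diagonals, so the stage decides the comparison with probability at least $1/2$.

Repeat until the comparison is decided, then proceed to the next. Let $\Pi$ be the full conversation. Its expected number of stages is at most $2T$. A conversation with $t$ stages has probability $(2k)^{-kt}$, which gives the entropy bound. ∎

**Lemma B.6 (Information across atoms).** For each $l$,
$$\sum_bI(X_{l,b};\Pi)\le3H(\Pi)+\tfrac32.$$

*Proof.* Split the axis into three sets of probability at most $1/2$: the longest prefix with that property, the next atom, and the remainder. Let $B$ be one of them, with probability $p$. Put $M=\alpha_lN$ and $X=(X_{l,b})_{b\in B}$.

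Let $Q$ be the product of the laws $Q_b=\mathrm{Poi}(Mp_b)$ for $b\in B$. Multinomial counts are independent Poisson counts conditioned on their total. Hence, at a vector with total $j$, the likelihood ratio of $X$ with respect to $Q$ is
$$\frac{\mathbb P\bigl(\mathrm{Poi}(M(1-p))=M-j\bigr)}{\mathbb P(\mathrm{Poi}(M)=M)}\le\sqrt e.$$
Relative entropy with respect to a product measure is superadditive. Therefore
$$
\begin{aligned}
\sum_{b\in B}I(X_{l,b};\Pi)
&\le\sum_{b\in B}\mathbb E\,\mathrm{KL}(P_{X_{l,b}\mid\Pi}\,\|\,Q_b)
\le\mathbb E\,\mathrm{KL}(P_{X\mid\Pi}\,\|\,Q)\\
&=I(X;\Pi)+\mathrm{KL}(P_X\|Q)\le H(\Pi)+\tfrac12.
\end{aligned}
$$
Sum over the three sets. ∎

**Lemma B.7 (Coincidences).** There are numbers $\omega_b\ge0$ with $\sum_b\omega_b\le C_k(T+L)$, where $C_k$ depends only on $k$, such that the following holds. For every atom $b$ and all events $E_l$ determined by $X_{l,b}$,
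$$\mathbb P(b\in S,\ E_1\cap\dots\cap E_k)\le\omega_b\max_l\prod_{j\ne l}\mathbb P(E_j).$$

*Proof.* Define
$$\omega_b=2\,\mathbb P(b\in S)+2k\sum_lI(X_{l,b};\Pi).$$
Lemmas B.5 and B.6 bound the sum of these numbers.

We may assume that every $q_l=\mathbb P(E_l)$ is positive. Put $f_l=\mathbb P(E_l\mid\Pi)/q_l$. The events are independent both unconditionally and given $\Pi$. Thus every product of distinct $f_l$ has mean $1$.

Take $x=\sqrt{f_1\cdots f_{l-1}}$ and $y=\sqrt{f_l}$. Since $x^2$, $y^2$ and $x^2y^2$ all have mean $1$,
$$\|xy-1\|_2^2=2-2\,\mathbb E[xy]=\|x-y\|_2^2.$$
The triangle inequality and induction now give, for $f=f_1\cdots f_k$,
$$\|\sqrt f-1\|_2\le\sum_l\|\sqrt{f_l}-1\|_2.$$
Squared Hellinger distance is at most relative entropy, so
$$\|\sqrt{f_l}-1\|_2^2\le\mathrm{KL}(P_{\Pi\mid E_l}\,\|\,P_\Pi)\le\frac{I(\mathbf 1_{E_l};\Pi)}{q_l}\le\frac{I(X_{l,b};\Pi)}{q_l}.$$
Finally, $f\le2+2(\sqrt f-1)^2$. By Cauchy–Schwarz, the probability in the lemma is
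$$\Bigl(\prod_lq_l\Bigr)\mathbb E[\mathbf 1_{b\in S}f]\le\Bigl(\prod_lq_l\Bigr)\Bigl(2\,\mathbb P(b\in S)+2k\sum_l\frac{I(X_{l,b};\Pi)}{q_l}\Bigr),$$
which is at most the stated bound. ∎

*Proof of Theorem 3.4.* Put $\eta=\varepsilon/4$ and $k=\lceil4/\varepsilon\rceil$, and take $C_\varepsilon\ge k$. If $N<k$, the event in question is empty. Otherwise let
$$E_l=\bigl\{X_{l,b}\ge\alpha_l\bigl(\lambda_b+(1-\eta)z\bigr)\bigr\}.$$
Condition on total counts for which $b\in S$ and $Z_b=y\ge z$. Failure of $E_l$ requires a deviation of at least $\alpha_l\eta y$ from the conditional mean. By (4) and Chebyshev's inequality, some $E_l$ fails with probability at most
$$\frac{2k^2(\lambda_b+y)}{\eta^2y^2}.$$
This is at most $1/2$ when $C_\varepsilon$ is large enough.

Chernoff's bound gives $\mathbb P(E_l)\le\exp\bigl(-\alpha_l(1-\eta)^2\kappa(\lambda_b,z)\bigr)$. By Lemma B.7,
$$\mathbb P(b\in S,\ Z_b\ge z)\le2\omega_b\exp\bigl(-(1-2/k)(1-\eta)^2\kappa(\lambda_b,z)\bigr).$$
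Since $(1-2/k)(1-\eta)^2\ge1-\varepsilon$, doubling the numbers $\omega_b$ proves the theorem. For a randomized procedure, average them over its randomness. ∎

For Theorem 3.1 we need a version that compares directly with $R$.

**Lemma B.8 (The tail does not beat ranking).** If $T\ge L$, then
$$\mathbb E\sum_{b\in S,\ b>T}|Z_b|\lesssim R+L.$$

*Proof.* If $N=1$, every $|Z_b|\le1$. Otherwise take $k=2$, so that $\alpha_l\in[\frac13,\frac23]$. Fix $b>T$ and put
$$Y_l=X_{l,b}-\alpha_l\lambda_b,\qquad u_0=36+6\sqrt{\lambda_T}.$$
Condition on total counts with $Z_b=y$ and $|y|\ge u_0$. The differences $Y_1-\alpha_1y$ and $Y_2-\alpha_2y$ are negatives of each other. By (4), their magnitude exceeds $|y|/6$ with probability at most $9(\lambda_b+|y|)/y^2\le1/2$. Otherwise both $|Y_l|$ are at least $|y|/6$. Lemma B.7 therefore gives, for $s\ge u_0$,
$$\mathbb P(b\in S,\ |Z_b|>s)\le2\omega_b\sum_{l=1}^2\mathbb P(6|Y_l|>s).\tag{5}$$

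For every convex $\phi$ and every head atom $a$,
$$\mathbb E\phi(Y_l)\le\mathbb E\phi(Z_b)\le\mathbb E\phi(2Z_a).$$
The first inequality is Jensen's. For the second, a centered Bernoulli$(p_b)$ variable lies in $[-2p_a,\,2(1-p_a)]$, because $p_b\le p_a\le\frac12$. Twice a centered Bernoulli$(p_a)$ variable has the same mean and is supported on the endpoints. It therefore has a larger or equal expectation under every convex function. Replace the $N$ independent summands one at a time.

Take $\phi(x)=(6|x|-u_0-12u)_+$ with $u\ge0$, and average over $a\le T$. This yields $\mathbb E\phi(Y_l)\le12F(u)/T$. Integrating (5) over $s\ge u_0+12u$ and summing over $b$ gives
$$\mathbb E\sum_{b\in S,\ b>T}|Z_b|\le L(u_0+12u)+\frac{48F(u)}{T}\sum_b\omega_b\lesssim Lu_0+Lu+F(u).$$
Minimize over $u$. Since $K=L$, (3) gives $L\sqrt{\lambda_T}\le L+4R$, and hence $Lu_0\lesssim R+L$. ∎

### B.5 Upper bound: the three attacks are exhaustive

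The head contributes at most $R$ to $\mathbb E\sum_bw_bZ_b$, because for every $u\ge0$,
$$\sum_{b\in S,\ b\le T}|Z_b|\le Lu+\sum_{b\le T}(|Z_b|-u)_+.$$
By (2), it remains to prove that $U=\mathbb E\sum_{b>T}w_bZ_b$ satisfies $U\lesssim R+G+D$. We have four bounds.

**(a)** $U\le3W(TL)$. Indeed, Lemma B.3 gives $U\le W((T+1)L)+W(L)$.

**(b)** $U\le g(n)+5W(n)$ for every $n\ge L$. The first $n$ tail atoms contribute at most $\sum\mathbb E|Z_b|\le2W(n)$. For the remaining atoms, use Lemma B.4 with $\Lambda=LW(n)/n$ and $e^\theta=2n/L$.

**(c)** $U\le2\sqrt{TW(L)}$ if $W(L)\ge T$. Use Lemma B.4 with $\Lambda=W(L)$ and $\theta=\sqrt{T/\Lambda}\le1$, for which $e^\theta-1-\theta\le\theta^2$.

**(d)** $U\lesssim R+L$ if $T\ge L$, by Lemma B.8.

Let $D'=\max_{L\le n\le TL}\min\{W(n),g(n)\}$. Then $D=\min\{D',L\}$ and $D'\le g(L)=T$.

*Case 1: $D'>L$.* Then $T>L$ and $D=L$, so (d) suffices.

*Case 2: $D'\le L$ and $W(L)\ge T$.* Then $D'=T$, so $K=T$ and $G=\sqrt{TW(L)}$. Bound (c) suffices.

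*Case 3: $D'\le L$ and $W(L)<T$.* Let $n$ be the largest integer in $[L,TL]$ with $W(n)<g(n)$. Then $W(n)\le D$. If $n=TL$, bound (a) gives $U\le3D$. Otherwise
$$g(n+1)\le W(n+1)\le2W(n)\le2D,$$
and (b) gives $U\le12D$.

This completes the proof of Theorem 3.1. ∎

### B.6 Evaluating the formula

*Proof of Corollary 3.3.* Put $x=NL\mu$. On a $\mu$-diffuse law,
$$W(n)\le\min\{N,xn/L\},\qquad G\le T\psi(x/T),\qquad R\le F(0)\le2T\psi(x/T).$$
The last inequality uses $\mathbb E|Z_b|\le2\psi(\lambda_b)$ and $T\le L$. On the uniform law, the first bound is attained within a factor of $2$, and the second is an equality.

If $x\ge T$, then $T\psi(x/T)=\sqrt{Tx}\ge T\ge D$. This proves the first line.

If $x<T$, then $R+G\le3x$. Put $A=T/x$. Over $y=n/L\in[1,T]$,
$$\max_y\min\Bigl\{y,\frac{A}{\log_2(2y)}\Bigr\}\asymp\min\Bigl\{T,\frac{A}{\log_2(2A)}\Bigr\}.$$
For the upper bound, separate $y\le\sqrt A$ from $y>\sqrt A$. For the lower bound, take $y$ to be the integer part of the right side, or $1$ if that is zero. Thus
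$$D\lesssim\min\{N,\ Tx,\ T/\log_2(2T/x)\},$$
with the reverse inequality on the uniform law. This minimum is $\gtrsim x$, so it also absorbs $R+G$. ∎

*Rule 2.* Suppose $\mathrm{Infl}\le\varepsilon\sigma$, and put $y=T/(N\varepsilon)$. In the first line of Corollary 3.3 the rate is at least $T/N$, so $y\lesssim1$. In the second line, the assumptions force the third entry of the minimum to be $O(\varepsilon)$. Since $TL\mu\ge\varepsilon$, this gives $y\lesssim\log_2(2Ty)$, and hence $y\lesssim\log 2T$.

*The Zipf axis.* Here $\lambda_b\asymp Nb^{-3/2}$ and $K\le N^{2/3}$, so (3) gives $R\gtrsim\sqrt N K^{1/4}$. For the reverse inequality, take $u=0$ if $T\le L$ and $u=\sqrt{\lambda_L}$ otherwise. Bound $\mathbb E(|Z_b|-u)_+$ by $\sqrt{\lambda_b}$ for $b\le K$ and by $\lambda_b/u$ for $K<b\le T$. Finally,
$$G\lesssim\sqrt{KNT^{-1/2}}\le\sqrt NK^{1/4},\qquad D\le K\le\sqrt NK^{1/4}.$$
Theorem 3.1 now gives $\mathrm{Infl}\asymp\sigma K^{1/4}/\sqrt N$.
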